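\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{Elementary Counterexamples: Further Comments on ``Optimally-Transported Generalized Method of Moments''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Kato} shows that Theorems~2--6 of \citet{SS} on the optimally-transported generalized method of moments (OTGMM) fail under their stated assumptions. We give a simpler proof using two explicit models. For Theorems~2 and~3, the data are standard normal, and a slight increase in the largest value of each coordinate makes a false parameter cheaper than the true one. This happens with probability tending to one along the full sequence of sample sizes, which strengthens Kato's conclusion. For Theorems~4--6, one moment function joins two quadratics. The OTGMM estimator uses one quadratic, the GMM estimator with modified moments uses the other, and both estimators have closed forms.
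\end{abstract}

\section{Introduction}

\citet{SS} introduce OTGMM, which estimates a moment model by moving the observations as little as possible until the sample moment conditions hold. Their Theorems~2 and~3 assert consistency and asymptotic normality under correct specification. Their Theorem~4 identifies OTGMM with a GMM estimator based on modified moments, and Theorems~5 and~6 use this identification to allow for large errors.

The main result of \citet{Kato} is that all five theorems are false as stated. It consists of three counterexamples, Propositions~3.1, 4.1, and~4.2 of that study. We prove this result with different models, in Propositions~\ref{prop:small}, \ref{prop:four}, and~\ref{prop:large}, respectively. No result of either study is used in the proofs.

\subsection{Counterexamples and Simplifications}

For Theorems~2 and~3, \citet{Kato} constructs an infinite mixture density and a matching series of bump functions. The proof counts draws from individual mixture components along a subsequence of sample sizes, and it verifies a condition on the derivative by an analyticity argument. We use standard normal data and one odd increasing function. Oddness gives identification, monotonicity gives the condition on the derivative, and the observation to be moved is the sample maximum. The mixture, the series, and the subsequence are no longer needed.

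For Theorems~4--6, \citet{Kato} starts from a quartic moment function at one data point and spreads that point over a sufficiently short interval. The proof follows the roots of a cubic by the implicit function theorem, checks a discriminant, and shows that global optimality survives the perturbation. It then obtains the multipliers from the implicit function theorem and a uniform law of large numbers. In our model, the triangle inequality solves the constrained problem and a linear equation gives the modified moments. One calculation covers both the sample and the population.

\subsection{Relation to Earlier Work}

We retain several ideas from \citet{Kato}. In the small-error example, these are the perturbation of a location model through a cutoff in the parameter, the adjustment of one value per coordinate by the intermediate value theorem, and the lower bound on the cost in the unperturbed model. In the large-error example, they are the auxiliary second coordinate and the multiplier set made of two rectangles. Kato also observes that, with a quadratic moment, the modified equations pick out both the nearest and the farthest point of a sphere. The new ingredients are the functions $S$ in \eqref{eq:small-model} and $g_1$ in \eqref{eq:g1}, together with the direct arguments they permit.

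It is known that a function growing faster than the transport cost has unbounded expectation over a Wasserstein ball \citep[Theorem~2]{YKW}. The proof of that fact sends a small mass far away, whereas we must move a whole observation at cost $o_p(1/n)$. For this we use the classical fact that the maximum of $n$ independent standard normal variables is close to $\sqrt{2\log n}$, and we prove the half of it that we need.

Kato's large-error moments are polynomials, and his counterexample to Theorem~4 is stated for a particular quartic. We establish the same conclusions for moments that are infinitely differentiable but not polynomial. We do not revisit his sufficient conditions, other corrections, or empirical calculations.

\subsection{Organization}

Section~\ref{sec:setup} states the definitions and assumptions. Sections~\ref{sec:small} and~\ref{sec:large} present the counterexamples, and Section~\ref{sec:conclusion} concludes. The two asymptotic results are proved in the appendices.

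\section{OTGMM and the Claims Considered}\label{sec:setup}

We number the theorems and assumptions of \citet{SS} as in \citet{Kato}. The assumptions below are taken from the arXiv version, in which Assumptions~1, 2--8, 9--11, 12--14, and 18--20 are numbered 1.1, 3.1--3.7, 3.9--3.11, 3.14--3.16, and 3.22--3.24.

\subsection{Setup}

Let $g(z,\theta)$ be a vector of moment functions, with $z\in\mathcal X$ and $\theta\in\Theta$. In our models, $\mathcal X$ is the whole Euclidean space. Given observations $x_1,\ldots,x_n$, write $\widehat\E$ for the average over $i$. The OTGMM estimator solves
\begin{equation}\label{eq:primal}
\min_{\theta,z_1,\ldots,z_n}\ \tfrac12\widehat\E[\norm{z-x}^2]
\quad\text{subject to}\quad \widehat\E[g(z,\theta)]=0.
\end{equation}
We write $\widehat Q(\theta)$ for the infimum at a fixed $\theta$, and $\widehat\Theta_n$ for the set of values of $\theta$ that occur in global minimizers. The population problem at $\theta$ replaces $\widehat\E$ by the expectation under a joint distribution of $(z,x)$ with the given marginal for $x$. Let $H=\partial g/\partial z^\top$ and $G=\partial g/\partial\theta^\top$.

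\subsection{The Small-Error Claims (Theorems~2 and~3)}

Theorem~2 asserts consistency for $\theta_0$ under Assumptions~2--8. Theorem~3 asserts a centered normal limit for $\sqrt n(\widehat\theta-\theta_0)$ under Assumptions~2--11.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[2.] The observations are i.i.d.\ with values in $\mathcal X$.
\item[3.] $\Theta$ is compact, and $\theta_0$ is the only zero of $\E[g(x,\theta)]$ in $\Theta$.
\item[4.] $g(x,\theta_0)$ has finite variance.
\item[5.] $g(x,\cdot)$ is almost surely continuous, and $\norm{g(x,\theta)}$ has an integrable bound that does not depend on $\theta$.
\item[6.] $H$ exists, $\E[\norm{H(x,\theta_0)}^2]<\infty$, and almost surely $H(x,\theta)\neq0$ for all $\theta$.
\item[7.] $H(\cdot,\theta_0)$ is H\"older continuous.
\item[8.] $M_0=\E[H(x,\theta_0)H(x,\theta_0)^\top]$ exists and has full rank.
\item[9.] $\theta_0$ is interior to $\Theta$.
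\item[10.] The supremum of $\norm{G(x,\theta)}$ over some neighborhood of $\theta_0$ is integrable.
\item[11.] $G_0^\top M_0^{-1}G_0$ is invertible, where $G_0=\E[G(x,\theta_0)]$.
\end{itemize}

\subsection{The Large-Error Claims (Theorems~4--6)}

With multiplier $\lambda$, each observation contributes $\ell(z)=\frac12\norm{z-x}^2-\lambda^\top g(z,\theta)$ to the Lagrangian of \eqref{eq:primal}. The first-order condition in $z$ is
\begin{equation}\label{eq:foc}
z-H(z,\theta)^\top\lambda=x.
\end{equation}
Let $q=q(x,\theta,\lambda)$ be the solution of \eqref{eq:foc} nearest to $x$, and set
\[
\widetilde g(x,\theta,\lambda)=\begin{pmatrix}G(q,\theta)^\top\lambda\\ g(q,\theta)\end{pmatrix}.
\]
The \emph{GMM estimator with modified moments} solves $\widehat\E[\widetilde g(x,\theta,\lambda)]=0$ in a set $\Theta\times\Lambda$. Theorem~4 asserts that it is equivalent to the OTGMM estimator whenever $g$ is differentiable. Theorems~5 and~6 assert that the OTGMM estimator of $(\theta,\lambda)$ is consistent for, and asymptotically normal around, the point $(\theta_0,\lambda_0)$ of Assumption~12. Like \citet{Kato}, we verify Assumption~2 and all of the following.
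\begin{itemize}\setlength{\itemsep}{0pt}
\item[1.] $x$ has a density and finite variance, and the population solution $z$ at each $\theta$ has finite variance.
\item[12.] $\Theta\times\Lambda$ is compact and contains exactly one zero $(\theta_0,\lambda_0)$ of $\E[\widetilde g]$.
\item[13.] The population cost is uniquely minimized at $\theta_0$. Both $x$ and the population solution $z$ at each $\theta$ have convex supports, on which their densities are finite, positive, and H\"older continuous.
\item[14.] $\widetilde g$ is almost surely continuous in $(\theta,\lambda)$, and $\E[\sup_{\Theta\times\Lambda}\norm{\widetilde g}]<\infty$.
\item[18.] $(\theta_0,\lambda_0)$ is interior to $\Theta\times\Lambda$.
\item[19.] At $(\theta_0,\lambda_0)$, the variance $\Omega$ of $\widetilde g$ exists, and the expected Jacobian $\widetilde G$ of $\widetilde g$ in $(\theta,\lambda)$ exists and is nonsingular.
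\item[20.] $\widetilde g$ is continuously differentiable in $(\theta,\lambda)$, and the supremum over $\Theta\times\Lambda$ of the norm of its Jacobian is integrable.
\end{itemize}
Because the variance formula in Theorem~6 involves $\Omega^{-1}$, we also check that $\Omega$ is nonsingular.

\section{Counterexample to Theorems~2 and~3}\label{sec:small}

Let $x_i\sim\mathcal N(0,I_2)$ be i.i.d., and let $\Theta=[0,2]$ and $\theta_0=3/2$. Choose an infinitely differentiable $\tau:\R\to[0,1]$ with $\tau(0)=1$ and $\tau=0$ on $[1/2,\infty)$. For $r=1,2$, define
\begin{equation}\label{eq:small-model}
g_r(z,\theta)=z_r+\theta-\theta_0+\tau(\theta)S(z_r),
\qquad
S(t)=\int_0^t\frac{e^{a^2/2}}{1+a^2}\,da.
\end{equation}
The density of $x_i$ is strictly positive and infinitely differentiable, and $g$ is infinitely differentiable on all of $\R^2\times\R$.

\begin{proposition}[Counterexample to Theorems~2 and~3]\label{prop:small}
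This model satisfies Assumptions~2--11, the set $\widehat\Theta_n$ is nonempty for every sample, and
\[
\lim_{n\to\infty}\Pr\Bigl(\inf_{\theta\in\widehat\Theta_n}|\theta-\theta_0|\geq1\Bigr)=1.
\]
In particular, the conclusions of Theorems~2 and~3 fail.
\end{proposition}

This contains Proposition~3.1 of \citet{Kato}, which has the same $\Theta$, $\theta_0$, dimensions, and smoothness, and which gives a distance above $0.9$ with probability bounded away from zero along a subsequence.

The proof is in Appendix~\ref{app:small}. The function $S$ is only just integrable under the normal distribution. It therefore leaves the population moments unchanged, yet its slope is much larger than $n$ at any fixed distance beyond the sample maximum. Moving the two sample maxima slightly makes $\theta=0$ feasible at cost $o_p(1/n)$. For $\theta\geq1/2$, the two sample means must be made equal, at a cost of order at least $1/n$.

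\section{Counterexamples to Theorems~4--6}\label{sec:large}

Choose an infinitely differentiable nondecreasing function $\kappa$ with $\kappa=1$ on $(-\infty,4]$ and $\kappa=4$ on $[5,\infty)$. Both counterexamples in this section use
\begin{equation}\label{eq:g1}
g_1(u)=\tfrac12\kappa(u)u^2-200.
\end{equation}
Thus $g_1(u)=u^2/2-200$ for $u\leq4$ and $g_1(u)=2u^2-200$ for $u\geq5$. For data in $[1,2]$, the cheapest adjustment will lie on the second piece. The next lemma shows that the rule defining $q$ stays on the first.

\begin{lemma}[The nearest solution]\label{lem:q}
Let $w\in[1,2]$, and suppose that $\lambda_1\leq1/2$ or $\lambda_1>1$. The unique solution of $u-\lambda_1g_1'(u)=w$ nearest to $w$ is $w/(1-\lambda_1)$.
\end{lemma}

\begin{proof}
On $(-\infty,4]$, the equation is $(1-\lambda_1)u=w$, and its root $w/(1-\lambda_1)$ lies in this half-line in both cases. If $\lambda_1\leq1/2$, the root is at distance $w|\lambda_1|/(1-\lambda_1)\leq2$ from $w$, so it is nearer than any $u>4$. If $\lambda_1>1$, no $u>4$ is a solution, because there $g_1'(u)\geq u$ and hence $u-\lambda_1g_1'(u)<0$.
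\end{proof}

\subsection{Failure of the Equivalence (Theorem~4)}

Take the single observation $x=1$, the single moment function $g_1$, and no parameter $\theta$.

\begin{proposition}[Counterexample to Theorem~4]\label{prop:four}
Problem~\eqref{eq:primal} has the unique global minimizer $z=10$, with multiplier $9/40$. At this multiplier, $z=10$ is also the unique global minimizer of $\ell$, whereas $q$ is a strict local minimizer of $\ell$ that violates the moment condition. The modified moment equation has the unique solution $\lambda=21/20$, for which $q=-20$.
\end{proposition}

\begin{proof}
The zeros of $g_1$ are $10$ and $-20$, and the former is nearer to $x$. By \eqref{eq:foc}, their multipliers are $9/40$ and $21/20$, so no other $\lambda$ can solve $g_1(q)=0$. Lemma~\ref{lem:q} gives $q=40/31$ at the first multiplier and $q=-20$ at the second. At $\lambda=9/40$, we have $\ell''(40/31)=31/40>0$. Finally, $g_1(z)\leq2z^2-200$ gives $\ell(z)\geq\ell(10)+(z-10)^2/20$ for all $z$.
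\end{proof}

\subsection{Different Limits of the Multiplier (Theorems~5 and~6)}

Let $x_i=(w_i,y_i)^\top$ be i.i.d.\ and uniform on $[1,2]\times[-3,3]$. With $z=(u,v)^\top$ and $J=[-1,1/3]$, set
\begin{equation}\label{eq:large-model}
g(z,\theta)=\begin{pmatrix}g_1(u)\\ \frac12(v-\theta)^2-\frac12\end{pmatrix},
\qquad \Theta=[-1,1],
\qquad \Lambda=\bigl(J\cup[1.01,2]\bigr)\times J.
\end{equation}

\begin{proposition}[Counterexample to Theorems~5 and~6]\label{prop:large}
This model satisfies Assumptions~1, 2, 12, 13, 14, 18, 19, and~20, and $\Omega$ is nonsingular. Define $\widehat m=\widehat\E[y]$, $\widehat\sigma=\widehat\E[w^2]^{1/2}$, and $\widehat s=\widehat\E[(y-\widehat m)^2]^{1/2}$. With probability tending to one, both estimators of $(\theta,\lambda_1,\lambda_2)$ are unique and are given by
\begin{equation}\label{eq:closed}
\text{OTGMM: }\Bigl(\widehat m,\ \frac14-\frac{\widehat\sigma}{40},\ 1-\widehat s\Bigr),
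\qquad
\text{modified moments: }\Bigl(\widehat m,\ 1+\frac{\widehat\sigma}{20},\ 1-\widehat s\Bigr).
\end{equation}
Their probability limits are obtained by replacing $(\widehat m,\widehat\sigma,\widehat s)$ with $(0,\sqrt{7/3},\sqrt3)$, so the limits of $\lambda_1$ differ. Each estimator, centered at its own limit and multiplied by $\sqrt n$, has a nondegenerate joint Gaussian limit.
\end{proposition}

The proof is in Appendix~\ref{app:large}. The point $(\theta_0,\lambda_0)$ of Assumption~12 is the limit of the second estimator. The OTGMM estimator does not converge to it, which contradicts Theorems~5 and~6 and proves Proposition~4.2 of \citet{Kato}.

\begin{remark}[The choice of $\Lambda$]
Both limits are interior to $\Theta\times\Lambda$, so the discrepancy does not come from excluding the OTGMM multiplier. Nor does $\Lambda$ exclude a value of $\lambda_1$ at which the modified equation for $g_1$ holds. For $\lambda_1\notin(1/2,1]$, the calculation in Appendix~\ref{app:modified} applies unchanged. For $\lambda_1\in(1/2,1]$, every solution of $u-\lambda_1g_1'(u)=w$ lies in $(0,5)$, where $g_1<0$.
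\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both failures discovered by \citet{Kato} can be exhibited by direct calculation. The small-error assumptions allow a moment function that is integrable but very steep just beyond the data, and this makes OTGMM inconsistent even for standard normal observations. The large-error assumptions allow the nearest solution of the first-order condition and the cheapest feasible adjustment to lie on different pieces of the moment function. When those pieces are quadratic, the difference between the two estimators is displayed in \eqref{eq:closed}.

\appendix

\section{Proof of the Counterexample to Theorems~2 and~3}\label{app:small}

\subsection{Verification of the Assumptions}

The function $S$ is odd and increasing. For a standard normal variable $\xi$, the bound $\Pr(|\xi|>t)\leq2e^{-t^2/2}$ gives
\[
\E|S(\xi)|=\int_0^\infty S'(t)\Pr(|\xi|>t)\,dt\leq\int_0^\infty\frac{2\,dt}{1+t^2}<\infty.
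\]
Hence $\E[S(\xi)]=0$ and $\E[g_r(x,\theta)]=\theta-\theta_0$, and $|g_r(x,\theta)|$ has the integrable bound $|x_r|+3/2+|S(x_r)|$. This gives Assumptions~3 and~5, while Assumptions~2 and~9 hold by construction. The matrix $H$ is diagonal with diagonal entries at least one, so it never vanishes. For $\theta>1/2$, we have $H=I_2$ and $G=(1,1)^\top$. Together with $g(x,\theta_0)=x$, these facts give Assumptions~4, 6--8, 10, and~11.

The feasible set of \eqref{eq:primal} is closed and contains the point with $\theta=\theta_0$ and all $z_i=0$. Since $\Theta$ is compact and the cost is coercive in $(z_1,\ldots,z_n)$, a global minimizer exists.

\subsection{Comparison of Costs}

Let bars denote sample means. If $\theta\geq1/2$, feasibility requires $\bar z_1=\bar z_2$, so by Jensen's inequality the cost is at least $\frac12\sum_r(\bar z_r-\bar x_r)^2\geq\frac14(\bar x_1-\bar x_2)^2$. Thus
\begin{equation}\label{eq:lower}
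\inf_{\theta\geq1/2}n\widehat Q(\theta)\geq\frac{W_n}{2},
\qquad W_n=\frac n2(\bar x_1-\bar x_2)^2\sim\chi^2_1.
\end{equation}

Now consider $\theta=0$. Fix $\delta>0$ and a coordinate $r$, and put
\[
a_n=\sqrt{2\log n},\qquad M_n=\max_{i\leq n}x_{ir},\qquad T_n=\sum_{i=1}^ng_r(x_i,0).
\]
With probability tending to one, we have
\begin{equation}\label{eq:event}
-2n<T_n<0\qquad\text{and}\qquad M_n\geq a_n-\delta.
\end{equation}
The first statement holds because $T_n/n\to-3/2$ by the law of large numbers. The second fails with probability at most $\exp(-n\Pr(\xi\geq a_n-\delta))$. Integrating the normal density over $[a_n-\delta,a_n-\delta/2]$ gives, for large $n$,
\[
n\Pr(\xi\geq a_n-\delta)\geq\frac{\delta}{2\sqrt{2\pi}}\,e^{\delta a_n/2-\delta^2/8}\longrightarrow\infty.
\]

Suppose that \eqref{eq:event} holds. Replacing the largest value $M_n$ by $M_n+t$ changes the sum $T_n$ to $T_n+t+S(M_n+t)-S(M_n)$. This is negative at $t=0$. Because $S'$ is positive on $\R$ and increasing on $[1,\infty)$, for large $n$ we have
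\[
S(M_n+3\delta)-S(M_n)\geq\delta S'(a_n+\delta)\geq n\,\frac{\delta e^{\delta a_n}}{1+(a_n+\delta)^2}>2n.
\]
The sum is therefore positive at $t=3\delta$, and it vanishes at some $t\in(0,3\delta)$.

Since $g_r$ depends on $z$ only through $z_r$, we can make this adjustment separately for $r=1$ and $r=2$. It follows that $n\widehat Q(0)\leq9\delta^2$ with probability tending to one. Comparison with \eqref{eq:lower} gives
\[
\liminf_{n\to\infty}\Pr\bigl(\widehat\Theta_n\subset[0,1/2)\bigr)\geq\Pr(\chi^2_1>18\delta^2).
\]
Letting $\delta\downarrow0$ proves Proposition~\ref{prop:small}.\qed

\section{Proof of the Counterexample to Theorems~5 and~6}\label{app:large}

In the first two subsections, $\E$ denotes either the population expectation or the sample average, and $\norm a_2=\E[a^2]^{1/2}$. Put
\[
m=\E[y],\qquad \sigma=\norm w_2\in[1,2],\qquad s=\norm{y-m}_2,\qquad
s_\theta=\norm{y-\theta}_2=\sqrt{s^2+(\theta-m)^2}.
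\]
We assume that $|m|<1$ and $1<s<2$. This holds in the population, where $(m,\sigma,s)=(0,\sqrt{7/3},\sqrt3)$, and hence in the sample with probability tending to one.

\subsection{The Constrained Problem}

Let $(u,v)$ be feasible at $\theta$. The first moment condition and $\kappa\leq4$ give $\norm u_2\geq10$, and the second gives $\norm{v-\theta}_2=1$. By the triangle inequality,
\[
\norm{u-w}_2\geq10-\sigma>0,\qquad \norm{v-y}_2\geq s_\theta-1>0.
\]
Equality in both bounds requires that $\norm u_2=10$ and that $u$ and $v-\theta$ be positive multiples of $w$ and $y-\theta$, respectively. It therefore holds exactly when
\begin{equation}\label{eq:map}
u=\frac{10w}{\sigma},\qquad v=\theta+\frac{y-\theta}{s_\theta}.
\end{equation}
These values are feasible, because $10w/\sigma\geq5$ and so $\kappa(u)=4$. Thus \eqref{eq:map} is the unique solution at $\theta$. Its cost is $\frac12(10-\sigma)^2+\frac12(s_\theta-1)^2$, which is uniquely minimized at $\theta=m$. There, condition~\eqref{eq:foc} reads $(1-4\lambda_1)u=w$ and $(1-\lambda_2)(v-m)=y-m$. Hence $\lambda_1=1/4-\sigma/40$ and $\lambda_2=1-s$, which is the first formula in \eqref{eq:closed}.

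\subsection{The Modified Moment Equations}\label{app:modified}

Condition~\eqref{eq:foc} separates into an equation for $u$ and an equation for $v$. For $\lambda\in\Lambda$, Lemma~\ref{lem:q} selects $u=w/(1-\lambda_1)$, and the second equation has the single solution $v=\theta+(y-\theta)/(1-\lambda_2)$. On the support of $x$, we therefore have
\begin{equation}\label{eq:gtilde}
\widetilde g(x,\theta,\lambda)=
\left(-\frac{\lambda_2(y-\theta)}{1-\lambda_2},\ \
\frac{w^2}{2(1-\lambda_1)^2}-200,\ \
\frac{(y-\theta)^2}{2(1-\lambda_2)^2}-\frac12\right)^{\!\top}.
\end{equation}
The second component has mean zero exactly when $\lambda_1=1\pm\sigma/20$. The smaller value lies in $[0.9,0.95]$, outside the range of Lemma~\ref{lem:q}, so only $1+\sigma/20$ is admissible. Since $\lambda_2<1$, the third component has mean zero exactly when $\lambda_2=1-s_\theta$. This value is nonzero, so the first component then has mean zero exactly when $\theta=m$. The unique zero of $\E[\widetilde g]$ in $\Theta\times\Lambda$ is thus $(m,1+\sigma/20,1-s)$. It is an interior point, and it gives the second formula in \eqref{eq:closed}.

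\subsection{Verification of the Assumptions and Gaussian Limits}

Assumption~2 holds by construction, and the preceding subsection proves Assumptions~12 and~18 with $\theta_0=0$. The population cost is uniquely minimized at this same $\theta_0$. By \eqref{eq:map}, the population solution at each $\theta$ is, like $x$, uniform on a rectangle. This gives Assumptions~1 and~13. Assumptions~14 and~20 hold because \eqref{eq:gtilde} is a rational function with no pole on the compact set $[1,2]\times[-3,3]\times\Theta\times\Lambda$.

By independence and symmetry, the variables $y$, $w^2$, and $y^2$ are uncorrelated, and each has positive variance. At $(\theta_0,\lambda_0)$, the three components of \eqref{eq:gtilde} are nonconstant affine functions of these three variables, respectively, so $\Omega$ is diagonal and nonsingular. At the same point, differentiation gives
\[
\widetilde G=\operatorname{diag}\left(\frac{\lambda_2}{1-\lambda_2},\ \frac{7/3}{(1-\lambda_1)^3},\ \frac{3}{(1-\lambda_2)^3}\right),
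\]
which is nonsingular because $\lambda_2=1-\sqrt3\neq0$. This verifies Assumption~19.

Finally, each vector in \eqref{eq:closed} is a function of $\widehat\E[(y,w^2,y^2)]$ that is smooth, with nonsingular Jacobian, at the population value $(0,7/3,3)$. The central limit theorem and the delta method give the stated probability limits and nondegenerate Gaussian limits. This proves Proposition~\ref{prop:large}.\qed

\end{document}
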